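# Bounded Overdraft Is Undecidable for ODRL

Claude

*Autonomous unpublished manuscript*

**Abstract**

When several policies of an ODRL agreement justify a request, the enforcing system must decide whose count to increase. A poor decision can force it to refuse requests that the agreement allows. We ask how far the counts must be overdrawn to prevent this, for nonexclusive agreements whose prerequisites are conjunctions of user and count constraints. If all numerals are multiplied by $k$, the necessary overdraft is $\gamma k+O(1)$, where $\gamma$ can be computed from the agreement to any precision. Nevertheless, whether the overdraft is bounded is undecidable. Whether a given agreement, with numerals in binary, needs no overdraft at all is EXPTIME-complete. Both lower bounds hold for a fixed agreement with two policies in which only the numerals vary. We also identify a fragment in which both questions have the same simple answer.

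## 1 Introduction

In ODRL, a permission can be used up. A publisher can write "Alice and Bob may print the report once between them", and add "Bob and Charlie may print it once between them". Pucella and Weissman [2006] give such statements a semantics in terms of the numbers $count(s,id)$, which record how often subject $s$ has used policy $id$ to justify an action. Given these numbers, they show how to decide in polynomial time whether an action is permitted, for a large fragment of the language.

The numbers, however, are not determined by the actions. Suppose that Bob prints the report. If the system charges the first policy, then Alice can no longer print. If it charges the second, then Charlie cannot. Whatever it does, it may have to refuse a sequence of requests that the agreement allows. Barth and Mitchell [2006] identified this difficulty in licenses for digital music.

A practical remedy is to let the system exceed each limit by a little. We call the excess an *overdraft*, and we ask how large it must be. If the limits are in the millions, do a few extra uses suffice, or must the publisher give away a fixed percentage? Can she tell by reading the agreement?

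We answer these questions for *quota agreements*, which are nonexclusive agreements whose prerequisites are conjunctions of user constraints and count constraints. They lie well inside the tractable fragment of Pucella and Weissman.

- As the limits are scaled up, the overdraft either stays bounded or grows linearly. The rate of growth can be computed to any precision.
- No algorithm can tell which of the two cases holds.
- Deciding whether a particular agreement needs no overdraft is EXPTIME-complete when numerals are in binary. Even when none is needed, choosing the right policy cannot in general be done in polynomial time.

Each negative result holds for a fixed agreement text with one action, one policy set, and two policies. The input to the decision problems consists of the numerals alone.

The undecidability may be unexpected. A quota agreement has finitely many states, its counts only increase, and its prerequisites contain neither negation nor disjunction. Moreover, boundedness depends only on a relaxation in which requests can be split into arbitrary fractions, so integrality cannot be the cause. Our proof shows that, in this relaxation, the order in which requests arrive can force the system to multiply matrices.

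The closest earlier work is that of Barth and Mitchell [2006]. For their licenses, they prove that authorizing a sequence of actions is NP-complete and that every online algorithm is non-monotonic. They also find the maximal set of licenses that admits a monotonic online algorithm. We instead measure the loss for an individual agreement, and determine what can be computed about it. Holzer, Katzenbeisser, and Schallhart [2004] model the updates to an ODRL agreement by an automaton. Recent work on ODRL treats evaluation, comparison, and conflict detection [Salas et al. 2025; Salas et al. 2026; Mustafa et al. 2026]. We know of no earlier treatment of the bounded-overdraft question.

Our notions have relatives outside rights management. Needing no overdraft is an instance of *history-determinism* [Henzinger and Piterman 2006], which is undecidable for some infinite-state models, such as Parikh automata [Erlich et al. 2022]. The overdraft rate is analogous to the stretching factor of Azar and Regev [2001] and to the price of causality of Li et al. [2019]. Larsson and Wästlund [2013] showed that games on a fixed number of integer heaps can simulate computation, and Gurvich and Vyalyi [2020] obtained an exponential lower bound for one such game. We credit other borrowed techniques where they are used.

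Section 2 describes quota agreements and the systems that enforce them. Section 3 determines how the overdraft grows. Section 4 gives the undecidability and complexity results, followed by a tractable fragment. Section 5 considers the consequences for ODRL, and Section 6 concludes. The longer proofs are in Appendix A.

## 2 Quota Agreements

We use the syntax of Pucella and Weissman [2006]. An agreement names a group of subjects (its *user*), an asset, and a conjunction of policy sets. A policy set has the form $prq\longrightarrow\mathsf{and}[p_1,\dots,p_j]$, and a policy has the form $prq\Longrightarrow_{id}act$. In a *quota agreement* no policy set is exclusive, and each prerequisite $prq$ is a possibly empty conjunction of

- *user constraints* $G$, where $G$ is a group of subjects, and
- *count constraints* $G\langle\mathsf{count}[n]\rangle$, where $n\ge1$.

The constraint $\mathsf{count}[n]$ is the special case in which $G$ is the user. A $\mathsf{forEachMember}$ constraint over counts abbreviates a conjunction of count constraints. Thus Examples 2.1–2.5 of Pucella and Weissman are all quota agreements.

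A *request* is a pair $(s,act)$. An *option* for it is a pair $(s,id)$ such that $s$ belongs to the user, policy $id$ has action $act$, and $s$ meets the user constraints of that policy and of its policy set. We ignore requests that have no option. Throughout, $m$ is the total number of options.

Each occurrence of $G\langle\mathsf{count}[n]\rangle$ is a *quota* with *numeral* $n$. A quota in a policy *governs* that policy. A quota in the prerequisite of a policy set governs every policy in the set. The quota *counts* an option $(s,id)$ if $s\in G$ and it governs $id$. Its *load* is the sum of $count(s,id)$ over the options that it counts.

An option is *enabled* if every quota governing its policy has load less than its numeral. By the translation in Figures 3 and 4 of Pucella and Weissman, a request is granted exactly when one of its options is enabled.

A *charging* of a finite sequence of requests selects an option for each request. All counts start at zero, and selecting $(s,id)$ increases $count(s,id)$ by one. The charging is *legitimate* if every option is enabled when it is selected. The agreement *allows* the sequences that have a legitimate charging.

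**Lemma 2.1.** *A legitimate charging leaves every load at most its numeral. A charging that leaves every load strictly below its numeral is legitimate.*

*Proof.* A quota governs the policy of every option that it counts. So, in a legitimate charging, its load increases only when it is below the numeral. The second claim holds because loads never decrease. ∎

A *monitor* maps each nonempty sequence of requests to an option for the last request. It therefore charges a sequence one request at a time, without seeing the future. It *serves* the sequence if this charging is legitimate, and it is *lossless* if it serves every allowed sequence.

For integers $k\ge1$ and $b\ge0$, let $A[k,b]$ be the agreement $A$ with each numeral $n$ replaced by $kn+b$. The *overdraft* $od_A(k)$ is the least $b$ for which some monitor serves, under $A[k,b]$, every sequence that $A[k,0]$ allows.

**Example 2.2.** Let $A$ be

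$$\textbf{agreement for }\{Alice,Bob,Charlie\}\textbf{ about }\textit{report}\textbf{ with }\mathsf{and}[p_1,p_2],$$

where $p_1$ is $\mathsf{and}[\{Alice,Bob\},\mathsf{count}[1]]\Longrightarrow\mathsf{print}$ and $p_2$ is $\mathsf{and}[\{Bob,Charlie\},\mathsf{count}[1]]\Longrightarrow\mathsf{print}$.

After $k$ requests by Bob, some policy, say $p_1$, has been charged at least $\lceil k/2\rceil$ times, and $A[k,0]$ still allows $k$ requests by Alice. Conversely, consider a monitor that alternates between the policies on Bob's requests. If Alice makes $i\le k$ requests and Bob makes $j\le 2k-i$, then it charges $p_1$ at most $i+\lceil j/2\rceil\le\lceil3k/2\rceil$ times. The same holds for $p_2$. Hence $od_A(k)=\lceil k/2\rceil$. ∎

## 3 A Fluid Semantics

To understand large $k$, we let requests come in real amounts. A *demand* $d$ assigns an amount $d_r\ge0$ to each request $r$. A *division* of $d$ distributes each $d_r$ among the options for $r$, and it determines loads as before. A demand is *feasible* if it has a division in which every load is at most its numeral.

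A *fluid sequence* is a finite sequence of pairs $(r,\delta)$, with $\delta>0$ real, whose total demand is feasible. A *fluid monitor* divides each amount irrevocably on arrival. It has *excess* $\beta\ge0$ if, on every fluid sequence, no load exceeds its numeral by more than $\beta$. The *overdraft rate* $\gamma(A)$ is the infimum of the achievable excesses.

The rate is finite. A request that has an uncounted option can always be sent there, and the other requests in a feasible demand total at most the sum of the numerals.

**Theorem 3.1.** *For every quota agreement $A$ with $m$ options and every $k\ge1$,*

$$\gamma(A)\,k-m\ \le\ od_A(k)\ \le\ \gamma(A)\,k+m+1 .$$

The proof, by rounding in both directions, is in Appendix A. The theorem rules out intermediate growth, such as $\log k$ or $\sqrt k$.

**Corollary 3.2.** *Given a quota agreement $A$, one can compute $od_A(k)$ for every $k$, and $\gamma(A)$ to any precision. Moreover, $od_A$ is bounded if and only if $\gamma(A)=0$, if and only if $od_A(k)\le m+1$ for all $k$.*

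*Proof.* Whether a given $b$ suffices is decided by a safety game. A position records the monitor's load vector under $A[k,b]$, together with the set of load vectors of all legitimate chargings of the sequence so far under $A[k,0]$. The game is finite by Lemma 2.1. Trying $b=0,1,\dots$ gives $od_A(k)$. The rest follows from Theorem 3.1. ∎

## 4 Queries

### 4.1 Formal Definition

We consider two queries about a quota agreement $A$, with numerals written in binary.

- **Bounded**: is $od_A$ a bounded function?
- **Lossless**: does $A$ have a lossless monitor; that is, is $od_A(1)=0$?

A *template* is a quota agreement whose numerals are left blank. Its *instances* are obtained by filling them in. A *two-policy* template has the form

$$\textbf{agreement for }U\textbf{ about }a\textbf{ with }prq_0\longrightarrow\mathsf{and}[\,prq_1\Longrightarrow_{1}\mathsf{print},\ prq_2\Longrightarrow_{2}\mathsf{print}\,].$$

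### 4.2 Complexity

Our main result is the following. Here $\Pi^0_1$ is the class of complements of recursively enumerable sets.

**Theorem 4.1.** *Bounded is $\Pi^0_1$-complete, and hence undecidable. It remains so for the instances of one fixed two-policy template.*

Combined with Corollary 3.2, this shows that no computable function bounds the scale at which an unbounded overdraft first exceeds $m+1$.

The theorem can also be read without reference to ODRL. Consider fractional online allocation with finitely many request types, at most two options per type, 0/1 consumption vectors, and a promise that the input fits the given capacities. It is undecidable whether every such input can be served online with arbitrarily small enlargement of the capacities. This holds even when only the capacities vary.

At a single scale the problem is decidable, but provably intractable.

**Theorem 4.2.**

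(a) *Lossless is EXPTIME-complete. It remains so for the instances of one fixed two-policy template.*

(b) *There is a two-policy template for which no polynomial-time algorithm, given an instance and a sequence of requests, computes a lossless monitor for every instance that has one.*

Both theorems are proved in Appendix A through a game in which an adversary advances two clocks. Each clock has a vector that the other player can change only while that clock advances. We show that two policies can enforce linear conditions on these vectors.

For Theorem 4.1, the conditions have the following effect. Suppose that the adversary halves the time left on one clock and then halves the time left on the other. The player must then multiply the vectors by one of two matrices, according to which clock went first. Since time can be halved any number of times, one agreement encodes all products of the matrices. The main difficulty is that the adversary need not move in this orderly way. We handle arbitrary moves by maintaining each position as a mixture of orderly ones.

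The constructions use nested constraints $G\langle\mathsf{count}[n]\rangle$ and quotas shared by a policy set. Without these two features, both queries are easy. Call a quota agreement *flat* if every quota has the form $\mathsf{count}[n]$ and occurs in a policy. Call a request *limited* if each of its options belongs to a policy that has a quota. Let $T_p$ be the set of limited requests that have an option under policy $p$.

**Theorem 4.3.** *For a flat agreement $A$, the following are equivalent:*

(i) *$A$ has a lossless monitor;*

(ii) *$od_A$ is bounded;*

(iii) *any two of the sets $T_p$ are disjoint or nested.*

*If they fail, then $\gamma(A)\ge1/(3m)$. In particular, both queries can be answered in polynomial time for flat agreements.*

Condition (iii) is in the spirit of the well-behaved licenses of Barth and Mitchell, and its sufficiency is a routine exchange argument. It does not mention the numerals, whereas in Theorem 4.1 the numerals carry the entire input.

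## 5 Discussion: Enforcing Count Constraints

A specification might instruct systems to charge whichever policy preserves the user's future rights, whenever that can be done. Theorem 4.2(b) shows that no polynomial-time system can comply. It might instead admit exactly those agreements that need only a bounded tolerance. Theorem 4.1 shows that this requirement cannot be checked. There are at least three workable alternatives.

The first is to restrict the language to flat agreements that satisfy Theorem 4.3(iii). The system then charges the enabled policy $p$ with the smallest $T_p$.

The second is to let the system revise its charges, as Barth and Mitchell propose. After $t$ requests there are at most $(t+1)^m$ count vectors. For a fixed template, the system can therefore track all legitimate ones in polynomial time. The hardness in Theorem 4.2(b) is thus due entirely to maintaining a single, irrevocable value of each $count(s,id)$.

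The third is to accept a proportional overdraft. By Corollary 3.2, its optimal rate can be approximated, although we make no claim that this can be done efficiently.

## 6 Conclusion

The semantics of count constraints leaves open which policy an action is charged to. For quota agreements, making that choice on the spot costs either a bounded overdraft or a proportional one, and it is undecidable which. Whether the choice can be made at no cost is EXPTIME-complete.

Our templates have many subjects, and we have not tried to minimize their number. We also do not know whether Bounded is decidable when nested count constraints are kept but quotas on policy sets are removed.

## A Proofs

**Proof of Theorem 3.1.** Measure fluid amounts in units of $1/k$, so that a numeral $n$ corresponds to $kn$ units. We may assume that $m\ge1$.

For the upper bound, take a fluid monitor with excess $\beta>\gamma(A)$, and pass each request to it as one unit. By Lemma 2.1, a sequence allowed by $A[k,0]$ becomes a fluid sequence. Let $X_o$ be the amount that the fluid monitor has assigned to option $o$, and let $x_o$ be the number of times that we have selected $o$.

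After the fluid monitor divides a new request, some option $o$ for that request has $x_o<X_o$. Select it. This maintains $x_o<X_o+1$ for every option, so every load stays strictly below $kn+k\beta+m$. By Lemma 2.1, $od_A(k)\le\lceil k\beta\rceil+m$. Now let $\beta$ decrease to $\gamma(A)$.

For the lower bound, take a monitor that achieves $b=od_A(k)$. Let $m_r$ be the number of options for $r$. We build a fluid monitor. It divides the first $m_r$ units of $r$ evenly among the options. Each time a further unit of $r$ begins, it submits $r$ to the given monitor and assigns that unit to the option returned. After a demand $d$, it has submitted $r$ exactly $\max(0,\lceil d_r\rceil-m_r)$ times.

Suppose that $d$ is feasible, with witnessing division $X$. Put $x_o=\max(0,\lceil X_o\rceil-1)$. Each $x_o$ is zero or less than $X_o$, so the loads of $x$ are strictly below $kn$. The $x_o$ for the options of $r$ sum to at least the number of submissions of $r$. By Lemma 2.1, $A[k,0]$ allows the submitted sequence, and so the given monitor keeps its loads at most $kn+b$. The fluid loads are then at most $kn+b+m$. Hence $k\gamma(A)\le b+m$. ∎

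The next two lemmas concern *clock games*. Such a game has an integer *horizon* $N\ge1$, disjoint nonempty finite sets $V_1,V_2$ of variables, and finitely many *conditions*

$$a\cdot x\ \le\ \max_l\,(b_l\cdot\tau+c_l).$$

Here $x$ is indexed by $V_1\cup V_2$, $\tau=(\tau_1,\tau_2)$ gives the two clocks, the maximum is over a finite nonempty set, and all coefficients are integers. A *position* is a pair $(\tau,x)$ with $0\le x_v\le\tau_j\le N$ for $v\in V_j$. It is *legal* if it meets every condition.

Play starts at $(0,0)$. In each round the *adversary* advances one clock $\tau_j$ by some $\delta>0$, without passing $N$. The *player* then increases each $x_v$ with $v\in V_j$ by an amount in $[0,\delta]$. The player *wins* if she has a strategy that keeps every position legal.

A *refutation* is a fixed finite sequence of adversary moves for which no sequence of replies keeps every position legal. The game is *consistent* if every $\tau\in[0,N]^2$ occurs in some legal position. In the *discrete version*, $\delta=1$ and all positions, including those in the definition of consistency, are integral.

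**Lemma A.1.** *For each clock game $\Gamma$ there is a two-policy quota agreement $A_\Gamma$ with the following properties. Its template does not depend on $N$ or on the constants $c_l$. When the rest of $\Gamma$ is fixed, its numerals can be computed from these in polynomial time. Moreover:*

(a) *If $\Gamma$ is consistent and the player wins, then $\gamma(A_\Gamma)=0$.*

(b) *If $\Gamma$ is consistent and has a refutation, then $\gamma(A_\Gamma)>0$.*

(c) *If the discrete version is consistent, then $A_\Gamma[1,1]$ has a lossless monitor if and only if the player wins that version. Every lossless monitor yields a winning strategy, which consults it on a number of requests per round that depends only on the template.*

*Proof.* There is one action, so we identify requests with subjects. For a division $X$, let $X_i(G)$ be the amount from subjects in $G$ that is assigned to policy $i$.

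*Encoding positions.* Let $L\ge1$ be an integer bounding the absolute values of the entries of all the vectors $a$ and $b_l$. For each variable, introduce $2L$ subjects called its *positive copies* and $2L$ called its *negative copies*. Let $D_j$ be the set of copies of variables in $V_j$, and let $D=D_1\cup D_2$. For a demand $d$, put $\tau_j(d)=\max_{s\in D_j}d_s$.

The *encoding* of a position $(\tau,x)$ is the following division. For $v\in V_j$, each positive copy of $v$ has $x_v$ assigned to policy 1 and $\tau_j-x_v$ to policy 2. For negative copies the two amounts are exchanged. No coordinate of the encoding decreases during a play.

*Tests.* A *test* is an inequality $X_i(G)\le f(\tau)$, where $G\subseteq D$ and $f$ is a maximum of integer affine functions with nonnegative slopes. We use two kinds.

1. For each positive copy $s$ and negative copy $s'$ of the same $v\in V_j$, and for $i=1,2$, we use $X_i(\{s,s'\})\le\tau_j$.
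2. For each condition, let $G$ contain $L+\max(a_v,0)$ positive copies and $L+\max(-a_v,0)$ negative copies of each $v$. In an encoding, $X_1(G)=a\cdot x+w\cdot\tau$, where $w_j=\sum_{v\in V_j}(L+\max(-a_v,0))\ge L$. We use $X_1(G)\le\max_l((b_l+w)\cdot\tau+c_l)$.

The encoding of a legal position passes all the tests. Conversely, suppose that every subject in $D_j$ has demand $\tau_j\le N$, for $j=1,2$, and that $X$ passes all the tests. The two tests on a pair $\{s,s'\}$ have left sides summing to $2\tau_j$, so both hold with equality. Hence $X$, restricted to $D$, encodes a position. The tests of the second kind say that this position is legal.

*Turning a test into quotas.* Consider a test with $f(\tau)=\max_l(b'_l\cdot\tau+c'_l)$. Let $H$ be the least positive integer for which all the numbers $e_l=H-c'_l-N(b'_{l1}+b'_{l2})$ are positive. Then

$$H-f(\tau(d))=\min_l\Big(e_l+\sum_{j=1}^2 b'_{lj}\min_{s\in D_j}(N-d_s)\Big).\tag{1}$$

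Write the multiples as repeated sums. The right side is then built from the atoms $e_l$ and $N-d_s$ by sums and minima. Form a directed series-parallel network in which an atom is an edge with that capacity, a sum is a parallel composition, and a minimum is a series composition. If all $d_s\le N$, then by induction the maximum flow in this network equals (1).

For each source-to-sink path introduce a new subject, called a *probe*. Let $Z$ be the set of these probes, and let $Z_e$ be the set of those whose path uses edge $e$. We add the following quotas.

- For an edge $e$ with capacity $e_l$, put $Z_e\langle\mathsf{count}[e_l]\rangle$ in $prq_0$.
- For an edge $e$ with capacity $N-d_s$, put $(Z_e\cup\{s\})\langle\mathsf{count}[N]\rangle$ in $prq_0$.
- Put $(G\cup Z)\langle\mathsf{count}[H]\rangle$ in $prq_i$, where $i$ is the policy named in the test.

Do this for every test, with separate probes. Also put $s\langle\mathsf{count}[N]\rangle$ in $prq_0$ for each $s\in D$. Finally, introduce two *sentinels*, subjects that occur in no quota. A user constraint in $prq_i$ admits exactly $D$, the probes of the tests on policy $i$, and the $i$th sentinel. The user consists of all these subjects. This defines $A_\Gamma$, and the claims about its template and numerals are immediate.

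*Two observations.* The loads in $prq_0$ depend only on the demand. Call a demand *admissible* if these loads are at most their numerals. Say that a division *fits* if the loads in $prq_1$ and $prq_2$ are at most their numerals. A demand is admissible exactly when $d_s\le N$ on $D$ and the probe demands of each test form a feasible flow in its network.

(O1) Suppose that $d$ is admissible, $(\tau(d),x)$ is legal, and $X$ is a division of $d$ that on $D$ is coordinatewise at most the encoding of $(\tau(d),x)$. Then $X$ fits. Indeed, for each test, $G$ contributes at most $f(\tau(d))$ and the probes contribute at most $H-f(\tau(d))$.

(O2) An admissible demand supported on $D$ can be extended admissibly by a total of $H-f(\tau(d))$ from the probes of any one test. If $d$ is integral, the extension can be chosen integral.

For every admissible $d$ and legal $(\tau(d),x)$, a division as in (O1) exists, because the encoding gives each $s\in D_j$ the total $\tau_j(d)\ge d_s$. So, if $\Gamma$ is consistent, the feasible demands are exactly the admissible ones. If the discrete version is consistent, every integral admissible demand has an integral division that fits.

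*Part (a).* The fluid monitor maintains a play of the winning strategy in which the clocks are $\tau(d)$. When an arriving amount raises $\tau_j(d)$, it treats the increase as a move of the adversary. It divides each amount from $D$ so as to stay below the current encoding. This is possible because the encoding never decreases and has total at least $d_s$ for each $s$. Probes and sentinels have only one option. By (O1), the excess is zero.

*Part (b).* Simulate a move that advances clock $j$ by $\delta$ by sending $\delta$ from each subject in $D_j$. Feed the refutation in this way to a fluid monitor with excess $\beta$. By (O2), after each round every test holds up to an error of $\beta$, since the probes of that test might come next.

If $\gamma(A_\Gamma)=0$, we can let $\beta$ tend to zero. There are finitely many rounds and the divisions are bounded, so along a subsequence they converge for all rounds simultaneously. The limits are nondecreasing from round to round and pass every test. They therefore encode legal replies to the refutation, a contradiction.

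*Part (c).* We continue to define admissibility and fitting by the numerals of $A_\Gamma$. Under $A_\Gamma[1,1]$, an option of policy $i$ is enabled exactly when the demand so far is admissible and the loads in $prq_i$ are at most those numerals. Hence the nonempty allowed sequences are exactly the admissible sequences followed by one arbitrary request.

That last request can come from either sentinel. So a monitor is lossless if and only if its charging fits on every admissible sequence. A winning strategy gives such a monitor as in (a). Conversely, given such a monitor, simulate rounds as in (b). By (O2), every test holds after every round, so the monitor's choices encode legal replies. ∎

In the next lemma, $\|\cdot\|$ is the maximum norm on vectors and the induced norm on matrices.

**Lemma A.2.** *Let $B_1,B_2$ be rational square matrices of the same size and of norm at most 1, and let $\varphi$ be a rational linear functional. For each nonzero integer vector $u$ with $\varphi(u)\le0$ and $\varphi(B_1u)\le0$, one can compute a consistent clock game such that:*

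(a) *if $\varphi(B_{j_t}\cdots B_{j_1}u)\le0$ for all sequences $j_1,\dots,j_t$, then the player wins;*

(b) *otherwise, the game has a refutation.*

*Only the horizon and the constants $c_l$ depend on $u$.*

*Proof.* Let $N=3\|u\|$. The variables of clock $j$ form a vector $x^j$ of the same dimension as $u$. Put

$$\rho_j=N-\tau_j,\qquad y^j=u+2x^j-\tau_j\mathbf 1 .$$

Initially $\rho=(N,N)$ and $y^1=y^2=u$. When $\rho_j$ drops by $\delta$, the player may change $y^j$ by any vector of norm at most $\delta$. The bounds on $x^j$ in the definition of a position say that $\|y^j-u\|\le\tau_j$. The conditions are

$$\begin{aligned}
\|y^1-y^2\|&\le|\rho_1-\rho_2|, &&\text{(C1)}\\
\|2y^1-B_1y^2\|&\le|2\rho_1-\rho_2|, &&\text{(C2)}\\
\|2y^2-B_2y^1\|&\le|2\rho_2-\rho_1|, &&\text{(C3)}\\
\varphi(y^1)&\le0. &&\text{(C4)}
\end{aligned}$$

After expanding the norms by coordinates and clearing denominators, these have the required form, and $u$ and $N$ enter only the constants.

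For (b), suppose that $\rho=(\sigma,\sigma)$ and $y^1=y^2=y$. The adversary advances clock $j$ by $\sigma/2$, and (C2) or (C3) forces $y^j=B_jy/2$. He then advances the other clock by $\sigma/2$, and (C1) forces $y^1=y^2=B_jy/2$. Doing this for $j_1,\dots,j_t$ forces $y^1=2^{-t}B_{j_t}\cdots B_{j_1}u$. For a suitable sequence, this violates (C4).

For (a), we give a strategy that maintains (C1)–(C3) against arbitrary moves, whether or not the hypothesis of (a) holds. Let $C$ be the convex hull of $0$ and all vectors $B_{j_t}\cdots B_{j_1}u/N$ with $t\ge0$. Then $B_jC\subseteq C$, and every element of $C$ has norm at most $1/3$. By convexity, $\alpha C+\alpha'C=(\alpha+\alpha')C$ for $\alpha,\alpha'\ge0$.

If $\rho_1\le\rho_2$, there is a unique way to write

$$\rho=\alpha_1(1,1)+\alpha_2(1,2)+\alpha_3(0,1),\qquad \alpha_i\ge0,\quad\alpha_1\alpha_3=0 .$$

The player maintains vectors $z_i\in\alpha_iC$ such that

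$$y^1=z_1+B_1z_2,\qquad y^2=z_1+2z_2+z_3 .\tag{2}$$

If $\rho_2\le\rho_1$, she maintains the mirror image of this invariant, with the indices of $\rho$, $y$, and $B$ exchanged. On the diagonal $\rho_1=\rho_2$, both invariants say that $y^1=y^2\in\rho_1C$. This holds initially.

She cuts each move into pieces at the lines $\rho_1=\rho_2$, $\rho_2=2\rho_1$, and $\rho_1=2\rho_2$, and answers the pieces in turn. By symmetry, it suffices to treat a piece of length $\delta$ on which $\rho_1\le\rho_2$. Exactly one weight $\alpha_i$ decreases on the piece. It is positive at the start, so we can put $c=z_i/\alpha_i\in C$. The player updates the vectors as follows.

| Region | Clock | Change in $(\alpha_1,\alpha_2,\alpha_3)$ | Change in $(z_1,z_2,z_3)$ | Change in that clock's $y$ |
|---|---|---|---|---|
| $\rho_2\le2\rho_1$ | 1 | $\delta(-2,1,0)$ | $\delta(-2c,\ c,\ 0)$ | $\delta(B_1c-2c)$ |
| $\rho_2\le2\rho_1$ | 2 | $\delta(1,-1,0)$ | $\delta(B_1c,\ -c,\ 0)$ | $\delta(B_1c-2c)$ |
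| $\rho_2\ge2\rho_1$ | 1 | $\delta(0,-1,2)$ | $\delta(0,\ -c,\ 2c)$ | $-\delta B_1c$ |
| $\rho_2\ge2\rho_1$ | 2 | $\delta(0,0,-1)$ | $\delta(0,\ 0,\ -c)$ | $-\delta c$ |

Each row preserves $z_i\in\alpha_iC$. By (2), it leaves the other clock's vector unchanged. The change in the last column has norm at most $\delta$. So the updates for all the pieces add up to a permitted reply.

We now check the conditions, again assuming $\rho_1\le\rho_2$. From (2),

$$\|y^1-y^2\|=\|B_1z_2-2z_2-z_3\|\le\alpha_2+\alpha_3=\rho_2-\rho_1,$$

$$\|2y^1-B_1y^2\|=\|2z_1-B_1z_1-B_1z_3\|\le\alpha_1+\alpha_3=|2\rho_1-\rho_2| .$$

The last equality uses $\alpha_1\alpha_3=0$. Equation (2) also gives $y^j\in\rho_jC$, so

$$\|2y^2-B_2y^1\|\le(2\rho_2+\rho_1)/3\le\rho_2\le2\rho_2-\rho_1 .$$

Thus (C1)–(C3) hold, and by symmetry they hold when $\rho_2\le\rho_1$ as well. In both cases $y^1\in\rho_1C$. Under the hypothesis of (a), $\varphi\le0$ on $C$, which gives (C4).

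It remains to prove consistency. Given $\rho$, let $\sigma=\max(\rho_1,\rho_2)$. Consider remaining times $(\sigma,\sigma)$ with $y^1=y^2=\sigma u/N$. This is a position, since $\|y^j-u\|=(N-\sigma)/3$, and it satisfies the invariant. At most one move leads from it to $\rho$. Answer that move by the strategy above, so that (C1)–(C3) hold.

If clock 1 does not move, then $y^1=\sigma u/N$. If it does, rows 1 and 3 of the table keep each $z_i$ a nonnegative multiple of $u$, so $y^1$ is a nonnegative combination of $u$ and $B_1u$. In either case (C4) holds. ∎

**Proof of Theorem 4.1.** By Corollary 3.2, Bounded is in $\Pi^0_1$.

For hardness, we use the following form of Post's correspondence problem. There are fixed pairs of words $(g_1,h_1),\dots,(g_p,h_p)$ for which it is $\Sigma^0_1$-complete to decide, given words $g_0\ne h_0$, whether there is a *match*

$$g_0g_{i_1}\cdots g_{i_t}=h_0h_{i_1}\cdots h_{i_t},\qquad 1\le i_1,\dots,i_t\le p .$$

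This is the textbook reduction to the modified correspondence problem, applied to a universal machine. Only the initial pair depends on the machine's input [Sipser 2013, proof of Theorem 5.15].

We pass to matrices by standard devices; see Paterson [1970] and Blondel and Canterini [2003]. Regard the letters as the nonzero digits in some base $\kappa$, so that distinct words $g$ have distinct values $\bar g$. Let $M_i$ be the linear map

$$(\xi,\eta,\zeta)\mapsto(\kappa^{|g_i|}\xi+\bar g_i\zeta,\ \kappa^{|h_i|}\eta+\bar h_i\zeta,\ \zeta).$$

For words $g,h$, let $Y(g,h)=vv^{\mathsf T}$, where $v=(\bar g,\bar h,1)^{\mathsf T}$. Then $M_iY(g,h)M_i^{\mathsf T}=Y(gg_i,hh_i)$. The linear functional

$$\psi(Y)=Y_{33}-Y_{11}+Y_{12}+Y_{21}-Y_{22}$$

takes the value $1-(\bar g-\bar h)^2$ at $Y(g,h)$. This is positive exactly when $g=h$.

Now view $p$-tuples of $3\times3$ matrices as vectors of dimension $9p$. Let $B_1$ shift the blocks cyclically. Let $B_2$ apply $Y\mapsto M_iYM_i^{\mathsf T}$ to block $i$, for each $i$, and then divide by a positive integer large enough that $\|B_2\|\le1$. Let $\varphi$ be the sum of $\psi$ over the blocks. Let $u$ have $Y(g_0,h_0)$ in its first block and zeros elsewhere. Then $\varphi(u)=\varphi(B_1u)\le0$.

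Up to positive factors, the vectors $B_{j_t}\cdots B_{j_1}u$ are exactly the tuples with one nonzero block, of the form $Y(g_0g_{i_1}\cdots,\ h_0h_{i_1}\cdots)$. So $\varphi$ is nonpositive on all of them if and only if there is no match.

Let $\Gamma$ be the game of Lemma A.2. By Lemma A.1, $\gamma(A_\Gamma)=0$ if and only if there is no match. Since $B_1$, $B_2$, and $\varphi$ are fixed, so is the template. ∎

**Proof of Theorem 4.2.** *Upper bound.* We use the one-token game, which is known to characterize history-determinism of safety automata; see Boker and Lehtinen [2022]. We include the short argument.

There are exponentially many load vectors bounded by the numerals, and the load vector determines which options are enabled. The game is played on pairs $(\lambda,\lambda')$ of such vectors. The adversary names a request with an option enabled at $\lambda'$. The player applies an enabled option for it to $\lambda$, and loses if there is none. The adversary then applies an enabled option for it to $\lambda'$. The set $W$ of pairs from which the player can avoid losing is computable in exponential time. If $(\lambda,\lambda')\in W$, then every sequence that can be charged legitimately from $\lambda'$ can be so charged from $\lambda$.

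A lossless monitor shows that $(0,0)\in W$. Conversely, suppose that $(\lambda,\lambda)\in W$ and that $r$ has an option enabled at $\lambda$. The player has a reply $\mu$ such that $(\mu,\mu')\in W$ for every successor $\mu'$ of $\lambda$ on $r$. In particular, $(\mu,\mu)\in W$. Also, if $rw$ can be charged from $\lambda$, then $w$ can be charged from some $\mu'$, and hence from $\mu$. So, if $(0,0)\in W$, these replies form a lossless monitor.

*Lower bound.* An *alternating counter machine* has finitely many counters over $\mathbb N$. Its instructions increment a counter, test a counter (decrementing it if it is positive), make a binary existential or universal choice, accept, or reject.

EXPTIME equals alternating polynomial space [Chandra et al. 1981]. A tape of polynomial length can be held in a fixed number of counters of exponential size, at exponential cost per step [Minsky 1967]. Hence there is a fixed alternating counter machine $\mathcal M$ whose acceptance problem is EXPTIME-complete, with the input $\nu$ given in binary and placed in the first counter. We may assume that every branch halts within $S$ steps, where the binary representation of $S$ is computable from $\nu$ in polynomial time. By inserting dummy choices, we may also assume that no instruction is its own successor.

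We build a directed multigraph without loops. Each edge has a label in $\{1,2\}$ and an effect on the counters. Unless stated otherwise, an edge has no effect and comes in two copies, one for each label. The nodes are the instructions and the auxiliary nodes below. Zero tests are handled by the usual device of a claim and a challenge.

- For each set $I$ of counters there is an *$I$-drain*. It has two nodes, joined in both directions by edges that decrement any chosen subset of $I$. The drain for all counters is the *full drain*.
- A start node has edges to the first instruction and to two *guess* nodes. The $j$th guess node has a single edge, labeled $j$, to the full drain.
- An increment has an edge, with that effect, to its successor.
- A test of counter $i$ has an edge that decrements $i$ and leads to its nonzero successor. It also has an edge to its own *claim* node. From there, label 1 leads to the zero successor, and label 2 leads to the drain for all counters except $i$.
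- An existential choice has edges to both successors. At a universal choice, label $j$ leads to the $j$th successor.
- An accepting instruction has an edge to the full drain. A rejecting instruction has no outgoing edges.

Let $V_j$ be the set of edges labeled $j$, and let $N=\nu+2S+3$. Let $val_i(x)$ be the initial value of counter $i$ plus the effects on it of all edges $e$, each taken $x_e$ times. Consider the discrete clock game with the conditions

$$\sum_{e\in V_j}x_e=\tau_j,\qquad
[q\text{ is the start}]+\sum_{e\text{ into }q}x_e-\sum_{e\text{ out of }q}x_e\ge0,\qquad
0\le val_i(x)\le2N-\tau_1-\tau_2,$$

for each clock $j$, node $q$, and counter $i$. Only the horizon and the constants depend on $\nu$.

By the first condition, the player picks one edge labeled $j$ whenever clock $j$ advances. By the second, and because there are no loops, these edges must form a walk from the start. By the third, the counters stay nonnegative and must all be zero after $2N$ rounds.

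Every walk reaches a drain or a rejecting instruction within $2S+2$ rounds, provided that it never passes from a false claim to a zero successor. During these rounds the counters are at most $\nu+S\le2N-(2S+2)$, so the upper bounds hold. Both clocks are available in these rounds and in the next one. Once in a drain, the player preserves the upper bounds by decrementing every positive counter, provided that all positive counters belong to the drain.

The game is consistent. Given $\tau$, arrange its $\tau_1+\tau_2$ labels in any order. Walk to the guess node that matches the second label, if there is one, and continue in the full drain. Stop when the labels run out.

If $\mathcal M$ accepts, the player wins by following an accepting strategy and making only true claims. If $\mathcal M$ rejects, the adversary wins as follows. He answers a guess with the other label. He answers a false claim with label 2, which freezes a positive counter until round $2N$. He answers a true claim with label 1. At universal choices he follows a rejecting strategy, so an honest player reaches a node with no outgoing edge. Lemma A.1(c) now gives part (a).

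For (b), apply the construction to the machine that first chooses existentially between $\mathcal M$ and its dual. The dual exchanges existential with universal choices and acceptance with rejection. The combined machine accepts every input, so all the resulting instances have lossless monitors.

A winning strategy must avoid the guess nodes in round 1. In round 2, it must enter $\mathcal M$ exactly when $\mathcal M$ accepts. By Lemma A.1(c), a lossless monitor reveals this choice within a constant number of requests. A polynomial-time algorithm for the monitor would therefore give $\mathrm P=\mathrm{EXPTIME}$, contrary to the time hierarchy theorem. ∎

**Proof of Theorem 4.3.** Let $c_p$ be the least numeral in policy $p$, or $\infty$ if it has none. A charging is legitimate exactly when it uses each $p$ at most $c_p$ times. Requests that are not limited can be sent to a policy with $c_p=\infty$, so we ignore them.

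Suppose that (iii) holds. Charge each request $r$ to an enabled policy $p$ with $r\in T_p$ and $T_p$ minimal. Suppose that $rw$ can be charged within the remaining capacities, with $r$ going to $q$. Then $T_p\subseteq T_q$. If no request of $w$ goes to $p$, move $r$ to $p$. Otherwise, exchange $r$ with such a request. In both cases $w$ can still be charged after our choice, so by induction the monitor is lossless. The argument applies to every $A[k,0]$, which gives (i) and (ii).

Suppose that (iii) fails, and choose $t\in T_p\cap T_q$, $u\in T_p\setminus T_q$, and $v\in T_q\setminus T_p$. Let $\Pi_r$ be the set of policies with an option for $r$, and let $c(\cdot)$ denote total capacity. Put $P=\Pi_t\cap\Pi_u$, $Q=\Pi_t\cap\Pi_v$, and $K=c(P\cap Q)$. Since $p\in P\setminus Q$ and $q\in Q\setminus P$, both $c(P)$ and $c(Q)$ are at least $K+1$.

Send $c(\Pi_t)-K-1$ copies of $t$. The agreement allows these to be followed by $c(\Pi_u\setminus\Pi_t)+K+1$ copies of $u$, because the $K+1$ unused places can all be left in $P$. It likewise allows the corresponding continuation by $v$.

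Consider a fluid monitor with excess $\beta$. At most $m$ policies have options. So, after the copies of $t$, the loads on $P$ and on $Q$ sum to at least

$$c(P\cup Q)-K-1-m\beta=c(P)+c(Q)-2K-1-m\beta .$$

By symmetry, we may assume that the load on $P$ is at least $c(P)-K-(1+m\beta)/2$. After the copies of $u$, the load on $\Pi_u$ is then at least $c(\Pi_u)+(1-m\beta)/2$. It is also at most $c(\Pi_u)+m\beta$. Hence $\beta\ge1/(3m)$, and (ii) fails by Theorem 3.1. A lossless monitor would satisfy the same inequalities with $\beta=0$, so (i) fails too. ∎
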